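# The Price of Convexity in Learning from Noisy Similar and Dissimilar Pairs with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from noisy Similar (S) and Dissimilar (D) pairs by loss correction or by weighted classification. Both approaches can be made convex, and both have guarantees that deteriorate as the classes become balanced. We ask how much a better convex objective could gain, including one that couples the two members of a pair.

We study linear classifiers, standard Gaussian features in dimension $d$, labels that depend on one direction, and S-D probabilities bounded away from 0 and 1. Let $A$ be the noise-adjusted class imbalance. For a fixed target accuracy and $\log(1/|A|)=o(d)$, minimizing any convex function of the training scores, with or without a Euclidean penalty, requires $\Omega(d/A^2)$ pairs.

For a halfspace with a two-valued class posterior, we also find the exact constant in the limit of high dimension and small imbalance, followed by small error. The best convex method needs fewer pairs than the existing squared-loss algorithms by an explicit, noise-dependent factor. This factor is always below $6+4\sqrt2$, and a linear program attains it. On the same problem, a non-convex spectral method needs only $O(d+1/A^2)$ pairs.

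## 1 Introduction

In S-D learning, an annotator reports only whether two instances share a class. Bao et al. [2018] and Shimada et al. [2019] showed how to estimate the classification risk from such supervision. Dan et al. [2020] introduced two noise models, *pairing corruption* and *labeling corruption*, and two algorithms that handle both. Their algorithms split each pair into two pointwise examples and minimize a corrected or weighted loss. They also give conditions under which the corrected loss is convex.

The resulting bounds multiply the complexity of the model by the inverse of an imbalance parameter $A$. Without noise, $A$ is the class prior minus $1/2$. One might blame this factor on the splitting of pairs. Indeed, Bao et al. [2022] learn a decision boundary for balanced classes by fitting the product $f(x)f(x')$, but their objective is not convex. This leaves a natural question: can a convex objective that keeps the pairs intact remove the factor $1/A$, and if not, how much can it save?

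Limits of convex estimation have been studied in other problems. The closest work is that of Taheri et al. [2020], who bound the performance of separable convex losses for pointwise binary labels and Gaussian features. Their bound is asymptotic at a fixed ratio $n/d$ and is expressed through Fisher information. Celentano and Montanari [2022] prove a barrier for convex penalties in least-squares regression. Compton and Schramm [2026] prove one for convex residual losses in heteroskedastic regression. These results do not cover objectives that couple examples, and they do not give the dependence on $A$.

Our contributions, all for linear classifiers with Gaussian features and under either noise model, are the following:

- A finite-sample lower bound for every convex function of the $2n$ training scores, when labels depend on one direction and the S-D probabilities are bounded away from 0 and 1. The function need not be smooth or a sum over pairs (Theorem 1).
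- The exact asymptotic factor by which convex methods can improve on the squared-loss algorithms of Dan et al., for a two-valued posterior and small target error, with a linear program that attains it (Theorem 2).
- An example in which every convex method needs $\Omega(d^2)$ pairs, while one eigenvector computation needs $O(d)$ (Section 5).

## 2 Problem Setup

Let $X\sim N(0,I_d)$ with $d\ge2$, and let $Y\in\{\pm1\}$. Throughout, $g(x)=E[Y\mid X=x]$ depends only on $\theta\cdot x$, for an unknown unit vector $\theta$. Write $m=2P(Y=1)-1$ and $\bar g=g-m$.

We observe $n$ independent triples $(X_i,X_i',Q_i)$. The two members of a pair are drawn independently, and $Q_i=1$ or $-1$ means that the pair is reported as S or D.

### 2.1 The Two Noise Models

Under **pairing corruption**, $Q$ is $YY'$, flipped with probability $\rho_S$ if $Y=Y'$ and $\rho_D$ otherwise. We put
$$\kappa=1-\rho_S-\rho_D,\qquad A=\kappa m/2 .$$

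Under **labeling corruption**, each label is flipped independently, with probability $\rho_+$ or $\rho_-$ according to its class, and $Q=\tilde Y\tilde Y'$ is the product of the results. We put
$$\kappa=(1-\rho_+-\rho_-)^2,\qquad A=(1-\rho_+-\rho_-)E[\tilde Y]/2 .$$

In each model the two rates sum to less than 1, and $A$ is the constant in Theorem 3 of Dan et al. With $\bar q=E[Q]$, expanding either model gives
$$E[Q\mid x,x']=\bar q+2A\big(\bar g(x)+\bar g(x')\big)+\kappa\,\bar g(x)\bar g(x').\tag{1}$$

We assume throughout that, for some $p\in(0,1/2)$,
$$p\le P(Q=1\mid x,x')\le 1-p\quad\text{for all }x,x'.\tag{2}$$
This holds whenever both noise rates are positive. It also holds for noise-free pairs if $\sup|g|<1$.

Our bounds are stated in terms of
$$\sigma=E[Q\,\theta\cdot X]=2A\,E[Y\,\theta\cdot X],\qquad J=\frac{2\sigma^2}{1-\bar q^2}.$$
The number $J$ is the squared correlation between $Q$ and $\theta\cdot(X+X')$, so $J\le1$. Also $J=O(A^2/p)$.

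We measure the error of a weight vector by the tangent of its angle to $\theta$:
$$T(w)=\frac{\|w_\perp\|}{w\cdot\theta},\qquad w_\perp=w-(w\cdot\theta)\theta .$$
We set $T(w)=\infty$ if $w\cdot\theta\le0$. Section 4 converts this to excess risk.

### 2.2 Convex Methods

Let $\mathbf X\in\mathbb R^{2n\times d}$ have rows $X_1,X_1',\dots,X_n,X_n'$, and let $\mathbf Q=(Q_1,\dots,Q_n)$.

**Definition 1.** A *convex method* assigns to each $\mathbf q\in\{\pm1\}^n$ a lower semicontinuous convex function
$$\Psi_{\mathbf q}:\mathbb R^{2n}\times\mathbb R\times[0,\infty)\to\mathbb R\cup\{+\infty\}$$
that is non-decreasing in its last argument. It returns
$$(\hat w,\hat b)\in\operatorname*{argmin}_{w,b}\ \Psi_{\mathbf Q}(\mathbf Xw,\,b,\,\|w\|),$$
breaking ties by least $\|w\|$. If no such minimizer with finite value exists, we set $T(\hat w)=\infty$.

The functions $\Psi_{\mathbf q}$ may depend on $n$, $d$, the prior and the noise rates. The definition includes:

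- loss correction, whenever the corrected loss is convex;
- weighted classification with the squared, logistic or hinge loss;
- any pair loss $\ell(f(x),f(x'),Q)$ that is convex in the two scores, where $f(x)=w\cdot x+b$;
- convex constraints on the scores, terms coupling different pairs, and ridge penalties.

It does not include $\ell_1$ penalties on $w$, semidefinite liftings, or multi-stage procedures whose objective depends on an earlier fit. Convexity is required in the scores, not merely in $w$ after the features are substituted.

## 3 Lower Bound for Convex Methods

The idea is to trade signal for noise. We shrink the component of $w$ along $\theta$ and enlarge the orthogonal component. At the right exchange rate, no convex function of the centered scores increases in expectation. The larger orthogonal component gives the optimizer more freedom, and the only cost is a shift in the mean scores, which is proportional to $A$. The following definition specifies the exchange rate.

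**Definition 2.** A law on $\mathbb R^2$ with mean $\mu$ satisfies $\mathsf S(r)$ if a vector $a$ with this law obeys
$$E[\nabla\psi(a)\cdot(a-\mu)]\ \ge\ r\,E[\operatorname{tr}\nabla^2\psi(a)]$$
for every smooth convex $\psi$ with bounded first and second derivatives.

By Gaussian integration by parts, $N(0,I_2)$ satisfies $\mathsf S(1)$ with equality.

**Lemma 1.** *If $P_0$ satisfies $\mathsf S(r)$ and $0<l\le dP/dP_0\le u$, then $P$ satisfies $\mathsf S(rl^2/u)$.*

*Proof.* With an independent copy $\tilde a$, the left side in Definition 2 equals
$$\tfrac12E\big[(\nabla\psi(a)-\nabla\psi(\tilde a))\cdot(a-\tilde a)\big].$$
The integrand is non-negative, so its expectation under $P$ is at least $l^2$ times that under $P_0$. The integrand on the right side is also non-negative, so its expectation grows by at most a factor $u$. ∎

Let $P^q$ be the law of $(\theta\cdot X,\theta\cdot X')$ given $Q=q$. By (2), its density relative to $N(0,I_2)$ lies between $p/P(Q=q)$ and $(1-p)/P(Q=q)$. Lemma 1 shows that it satisfies $\mathsf S\big(p^2/(1-p)^2\big)$.

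**Theorem 1.** *In the setting of Section 2, let $r\in(0,1)$ be such that $P^1$ and $P^{-1}$ satisfy $\mathsf S(r)$. The choice $r=p^2/(1-p)^2$ is always valid. Let $\tau>0$ and $\varepsilon\in(0,1)$. If*
$$nJ\le(1-\varepsilon)\,\frac{r^2(d-1)}{\tau^2},$$
*then every convex method satisfies*
$$P\big(T(\hat w)\le\tau\big)\le C\sqrt{\frac{n+d}{p}}\ \exp\!\big(-c\,p^2r^2\varepsilon^4\min\{\tau^2,\tau^{-4}\}\,d\big),$$
*where $c,C>0$ are absolute constants.*

Until the last step of the proof, we condition on $\mathbf Q=\mathbf q$. Put
$$d'=d-1,\qquad a=\mathbf X\theta,\qquad \mu=Ea.$$
The $n$ two-dimensional blocks of $a$ are independent, with laws $P^{q_i}$. Identify $\theta^\perp$ with $\mathbb R^{d'}$. Then
$$\mathbf X(\alpha\theta+z)=\alpha a+Zz,$$
where $Z$ is a standard Gaussian matrix independent of $a$.

Let $\xi\in\mathbb R^{2n}$ and $\zeta\in\mathbb R^{d'}$ be further independent standard Gaussian vectors. For a non-empty convex set $K\subseteq\mathbb R^{2n}$, define
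$$F(\alpha,\beta)=E\operatorname{dist}(\alpha a+\beta\xi,K).$$

### 3.1 Trading Signal for Noise

**Lemma 2.** *For $\alpha,\beta\ge0$ and $t\in(0,1)$,*
$$F\Big(t\alpha,\sqrt{\beta^2+r\alpha^2(1-t^2)}\Big)\le F(\alpha,\beta)+(1-t)\alpha\|\mu\|.$$

*Proof.* We use the standard Gaussian interpolation argument. Let $\psi$ be smooth and convex on $\mathbb R^{2n}$, with bounded first and second derivatives. Set
$$S_t=\mu+t(a-\mu)+\sqrt{r(1-t^2)}\,\xi.$$
Integration by parts in $\xi$ gives
$$\frac{d}{dt}E\psi(S_t)=E[\nabla\psi(S_t)\cdot(a-\mu)]-rt\,E[\operatorname{tr}\nabla^2\psi(S_t)].$$
Apply $\mathsf S(r)$ to each block of $a$, with $\xi$ and the other blocks fixed, and sum. This gives
$$t\,E[\nabla\psi(S_t)\cdot(a-\mu)]\ge rt^2E[\operatorname{tr}\nabla^2\psi(S_t)].$$
The derivative is therefore non-negative, and $E\psi(S_t)\le E\psi(a)$. Gaussian smoothing extends this to all convex Lipschitz $\psi$.

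Take $\psi(x)=E\operatorname{dist}(\alpha x+\beta\tilde\xi,K)$, with $\tilde\xi$ an independent copy of $\xi$. Removing the shift $(1-t)\alpha\mu$ changes the distance by at most $(1-t)\alpha\|\mu\|$. ∎

### 3.2 A Dichotomy for Convex Sets

We use two known tools. The first is the Gaussian min-max theorem of Gordon [1988], in the form given by Thrampoulidis et al. [2015].

**Lemma 3 (Gaussian min-max theorem).** *Let $\mathcal Z\subset\mathbb R^{d'}$ and $\mathcal Y\subset\mathbb R^{2n}$ be compact, and let $\chi$ be continuous. Define*
$$M_1=\min_{z\in\mathcal Z}\max_{y\in\mathcal Y}\ y\cdot Zz+\chi(z,y),$$
$$M_2=\min_{z\in\mathcal Z}\max_{y\in\mathcal Y}\ \|z\|\,\xi\cdot y+\|y\|\,\zeta\cdot z+\chi(z,y).$$
*Then $P(M_1<s)\le2P(M_2\le s)$ for all $s$. If both sets are convex and $\chi$ is convex-concave, then also $P(M_1>s)\le2P(M_2\ge s)$.*

The second tool is concentration. Multiplying a measure by a density with $\sup/\inf\le1/p$ multiplies its log-Sobolev constant by at most $1/p$ [Holley and Stroock, 1987]. Tensorization and Herbst's argument [Ledoux, 2001, Chapter 5] then give, for every 1-Lipschitz function $f$ of $(a,\xi,\zeta)$,
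$$P(f-Ef\ge s)\le e^{-ps^2/2},\qquad s\ge0.\tag{3}$$

**Lemma 4.** *Suppose $\|\mu\|\le(1-\varepsilon)r\sqrt{d'}/\tau$. Put*
$$\Delta=\frac{\varepsilon^2r\min\{\tau,\tau^{-2}\}\sqrt{d'}}{120},\qquad L=2\sqrt{n/p}+2\sqrt d,\qquad\delta=8Le^{-p\Delta^2/2}.$$
*For each fixed non-empty convex set $K$, at least one of the following is true.*

*(a) With probability at least $1-\delta$, no unit vector $w$ has both $T(w)\le\tau$ and $\mathbf Xw\in K$.*

*(b) With probability at least $1-\delta$, some $w$ with $\|w\|<1$ has $\mathbf Xw\in K$.*

*Proof.* We may assume $\Delta\ge1$, since otherwise $\delta>1$. Note also that $\Delta\le\sqrt{d'}$. For a compact convex set $K'$ with support function $h_{K'}$,
$$\operatorname{dist}(x,K')=\max_{\|y\|\le1}\ y\cdot x-h_{K'}(y).$$
Let $\Gamma$ be the arc $\{(\alpha,\beta):\alpha^2+\beta^2=1,\ 0\le\beta\le\tau\alpha\}$.

**Case 1: $F(\alpha,\beta)\ge\beta\sqrt{d'}+6\Delta$ throughout $\Gamma$.**

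We have $E\|(a,\xi)\|\le2\sqrt{n/p}$. On the event $\|(a,\xi)\|\le2\sqrt{n/p}+\Delta$, the function
$$\operatorname{dist}(\alpha a+\beta\xi,K)-\beta\sqrt{d'}$$
is $L$-Lipschitz along $\Gamma$. Take a $1/L$-net of $\Gamma$ with at most $3L$ points. Apply (3) at each net point, to $\|(a,\xi)\|$, and to $\|\zeta\|$. Outside an event of probability $(3L+2)e^{-p\Delta^2/2}\le\delta/2$,
$$\operatorname{dist}(\alpha a+\beta\xi,K)-\beta\|\zeta\|\ge3\Delta\quad\text{throughout }\Gamma.\tag{4}$$

Let $K'$ be the closure of $K$ intersected with a large closed ball. Conditionally on $a$, apply Lemma 3 with
$$\|z\|\le\frac{\tau}{\sqrt{1+\tau^2}},\qquad\|y\|\le1,\qquad \chi(z,y)=\sqrt{1-\|z\|^2}\;y\cdot a-h_{K'}(y).$$
Here $M_1$ is the least distance from $\mathbf Xw$ to $K'$ over unit vectors with $T(w)\le\tau$. Since $\|y\|\,\zeta\cdot z\ge-\|\zeta\|\|z\|$, inequality (4) implies $M_2\ge3\Delta$. Hence $P(M_1<\Delta)\le\delta$. Letting the ball grow proves (a).

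**Case 2: $F(\alpha,\beta)<\beta\sqrt{d'}+6\Delta$ at some point of $\Gamma$.**

Define $\lambda$ and $t\in(0,1)$ by
$$\lambda=\frac{\varepsilon r}{4}\min\{\tau,\tau^{-1}\},\qquad 1-t^2=\frac{\lambda(2\tau+\lambda)}{r}\le\frac{9\varepsilon}{16}.$$
Put $\alpha'=t\alpha$ and $\beta'=\sqrt{\beta^2+r\alpha^2(1-t^2)}$. Since $r<1$, we have $\alpha'^2+\beta'^2<1$. Since $\beta/\alpha\le\tau$,
$$\beta'-\beta\ge\alpha\Big(\sqrt{\tau^2+r(1-t^2)}-\tau\Big)=\alpha\lambda .$$
Using $1+t\ge2-(1-t^2)$ and $\lambda/(2\tau)\le\varepsilon/8$, we also get
$$\frac{(1-t)\|\mu\|}{\sqrt{d'}}\le\lambda\,\frac{(1-\varepsilon)(1+\varepsilon/8)}{1-9\varepsilon/32}\le\lambda\Big(1-\frac\varepsilon2\Big).$$
Finally, $\alpha\ge\min\{1,\tau^{-1}\}/\sqrt2$, so $\alpha\lambda\varepsilon\sqrt{d'}/2\ge10\Delta$. Lemma 2 now gives
$$F(\alpha',\beta')<\beta'\sqrt{d'}-4\Delta .$$

This strict inequality also holds for some polytope $K'\subseteq K$. To see this, take convex hulls of initial segments of a dense sequence in $K$ and use dominated convergence.

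By (3) and $E\|\zeta\|\ge\sqrt{d'}-1$, outside an event of probability $2e^{-p\Delta^2/2}$,
$$\operatorname{dist}(\alpha'a+\beta'\xi,K')\le\beta'\|\zeta\|.\tag{5}$$
Conditionally on $a$, apply the convex part of Lemma 3 with
$$\|z\|\le\beta',\qquad\|y\|\le1,\qquad\chi(z,y)=\alpha'y\cdot a-h_{K'}(y).$$
Under (5), the choice $z=-\beta'\zeta/\|\zeta\|$ shows that $M_2\le0$. Thus $P(M_1>s)\le\delta$ for every $s>0$. With probability at least $1-\delta$, therefore, some $\|z\|\le\beta'$ has $\alpha'a+Zz\in K'$. The vector $w=\alpha'\theta+z$ proves (b). ∎

### 3.3 Proof of Theorem 1

First fix $\mathbf q$ for which the hypothesis of Lemma 4 holds with $\varepsilon/4$ in place of $\varepsilon$, and let $\delta$ be the corresponding probability. Write $\Psi=\Psi_{\mathbf q}$ and $\mathcal E=\{T(\hat w)\le\tau\}$. We show that $P(\mathcal E)\le3\delta$, and may assume $P(\mathcal E)>0$.

**Choosing a level.** Order $\mathbb R^2$ lexicographically by $\preceq$. On $\mathcal E$, define
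$$V=\big(\Psi(\mathbf X\hat w,\hat b,\|\hat w\|),\ \|\hat w\|\big)\in\mathbb R\times(0,\infty).$$
By the tie-breaking rule, $V$ is the lexicographic minimum of this pair over all $(w,b)$.

There is a deterministic level $v=(v_1,v_2)$ with
$$P(V\preceq v\mid\mathcal E)\ge\tfrac13,\qquad P(V\succeq v\mid\mathcal E)\ge\tfrac13.\tag{6}$$
Indeed, let $v_1$ be a conditional median of the first coordinate. As $v_2$ increases over $(0,\infty)$, the first probability increases from a limit of at most $1/2$ to a limit of at least $1/2$. Choose $v_2$ where it lies in $[1/3,2/3]$ or jumps across that interval.

**Removing the scale.** The set of $(s,b,R)$ with $R>0$ and $(\Psi(s,b,R),R)\preceq v$ is convex. Projections and perspective maps preserve convexity, so
$$K=\big\{s/R:\ R>0,\ (\Psi(s,b,R),R)\preceq v\text{ for some }b\big\}$$
is convex. It is non-empty by (6). We apply Lemma 4 to $K$.

Suppose (a) holds. On $\mathcal E\cap\{V\preceq v\}$, the unit vector $\hat w/\|\hat w\|$ has $T\le\tau$ and is mapped into $K$. This event therefore has probability at most $\delta$.

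Suppose (b) holds, and let $\mathbf Xw=s/R\in K$ with $\|w\|<1$. The vector $Rw$ has scores $s$ and norm strictly below $R$. Since $\Psi$ is non-decreasing in the norm, this forces $V\prec v$ on $\mathcal E$. So $\mathcal E\cap\{V\succeq v\}$ has probability at most $\delta$.

In either case, (6) gives $P(\mathcal E)\le3\delta$.

**Removing the conditioning.** Since $E[\theta\cdot X\mid Q=q]=q\sigma/(1+q\bar q)$,
$$\|\mu\|^2=\sum_{i=1}^n\frac{2\sigma^2}{(1+Q_i\bar q)^2}.$$
The summands are independent, have mean $J$, and lie in $[0,J/p]$. Put $B=r^2d'/\tau^2$. Using $nJ\le(1-\varepsilon)B$ and $J\le1$, Hoeffding's inequality gives
$$P\big(\|\mu\|^2>(1-\varepsilon/2)B\big)\le e^{-\varepsilon^2p^2B/2}.$$
Outside this event, $\|\mu\|\le(1-\varepsilon/4)\sqrt B$, as required above. Adding this probability to $3\delta$ proves the theorem. ∎

**Remark 1.** Fix $p$ and $\tau$, and let $d\to\infty$ with $\log(1/|A|)=o(d)$. Since $J=O(A^2/p)$, Theorem 1 shows that a convex method needs $\Omega(d/A^2)$ pairs to reach $T\le\tau$ with constant probability.

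**Remark 2.** Selecting among $N$ pre-specified convex methods, by any data-dependent rule, multiplies the probability bound by at most $N$. The lower bound therefore survives cross-validation over $e^{o(d)}$ choices of loss, weight, penalty and noise rate.

## 4 The Sharp Constant

We now specialize to the *step model*
$$g(x)=m+\gamma\operatorname{sign}(\theta\cdot x),\qquad |m|<\gamma\le1-|m|.$$
Its Bayes classifier is $\operatorname{sign}(\theta\cdot x)$. Below, $\pi$ always denotes the circle constant.

When $T(w)$ is finite, $\operatorname{sign}(w\cdot x)$ has excess risk $\gamma\arctan(T(w))/\pi$. For any $w$ and any intercept, the excess risk is at least $(\gamma-|m|)\arctan(T(w))/\pi$. The latter follows because $E[\operatorname{sign}(\theta\cdot X)\mid w\cdot X=s]$ is odd in $s$ and has the sign of $s\,(w\cdot\theta)$. No intercept can therefore reduce the disagreement with the Bayes classifier below $\arctan(T(w))/\pi$.

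In this model $J=16A^2\gamma^2/(\pi(1-\bar q^2))$. Define
$$k=\frac{\kappa\gamma^2}{1-|\bar q|},\qquad r(k)=1-\frac{\sqrt2\,k}{1+k}.$$
The function $r$ decreases from $1$ to $1-1/\sqrt2$ on $[0,1]$.

### 4.1 An Inequality for Convex Functions

For $|j|\le1$, let $G_j$ be the law with density $1+j\operatorname{sign}(a_1a_2)$ relative to $N(0,I_2)$.

**Lemma 5.** *$G_j$ satisfies $\mathsf S(r(|j|))$.*

*Proof.* By reflecting one coordinate, we may assume $j\ge0$. Write
$$N_j=E_{G_j}[a\cdot\nabla\psi(a)],\qquad D_j=E_{G_j}[\operatorname{tr}\nabla^2\psi(a)].$$
We first show that
$$D_1-N_1\le D_1/\sqrt2.\tag{7}$$

Use the coordinates $u=(a_1+a_2)/\sqrt2$ and $t=(a_1-a_2)/\sqrt2$. Then $G_1$ is the Gaussian law conditioned on $|t|<|u|$. Averaging $\psi$ over sign changes of $u$ and $t$ preserves convexity, $N_1$ and $D_1$. We may thus assume that $\psi$ is even in each coordinate. In particular, $\psi_t(u,0)=0$, and $\psi_u\ge0$ for $u\ge0$.

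By symmetry it suffices to integrate over the sector $W=\{0<t<u\}$. Let $\varphi_2$ be the planar Gaussian density. The divergence theorem, applied to $\varphi_2\nabla\psi$, gives
$$\int_W(\operatorname{tr}\nabla^2\psi-a\cdot\nabla\psi)\,\varphi_2=\int_{\{t=u>0\}}\frac{\psi_t-\psi_u}{\sqrt2}\,\varphi_2\,d\ell\le\frac1{\sqrt2}\int_{\{t=u>0\}}\psi_t\,\varphi_2\,d\ell .$$

Join each point of the ray $t=u$ to the ray $t=0$ by a circular arc in $W$ centered at the origin. Along this arc, the derivative of $\psi_t$ is at most $\|\nabla^2\psi\|_{\rm op}\le\operatorname{tr}\nabla^2\psi$. The value of $\psi_t$ at the endpoint on $t=u$ is therefore at most the integral of $\operatorname{tr}\nabla^2\psi$ over the arc. Since $\varphi_2$ is constant on each arc, polar coordinates give
$$\int_{\{t=u>0\}}\psi_t\,\varphi_2\,d\ell\le\int_W(\operatorname{tr}\nabla^2\psi)\,\varphi_2 .$$
This proves (7).

For general $j$, we have $G_j=(1-j)G_0+jG_1$ and $N_0=D_0$. Also $D_0\ge D_1/2$, so $D_j\ge(1+j)D_1/2$. Hence
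$$D_j-N_j=j(D_1-N_1)\le\frac{jD_1}{\sqrt2}\le\frac{\sqrt2\,j}{1+j}\,D_j.\qquad∎$$

### 4.2 An Asymptotically Optimal Linear Program

We take $A>0$. If $A$ is known to be negative, the outputs below are negated.

Let $n_q$ be the number of pairs labeled $q$. Let $\hat v$ be the mean of all instances in S pairs minus the mean of all instances in D pairs. Let $q_*$ be the less probable label, so that $q_*\bar q\le0$. Consider
$$\max_w\ \hat v\cdot w\quad\text{subject to}\quad\frac1{\sqrt2\,n_{q_*}}\sum_{i:\,Q_i=q_*}\big|w\cdot X_i-q_*\,w\cdot X_i'\big|\le1.\tag{8}$$
This is a linear program and a convex method. Maximizing correlation with a rough estimate under convex constraints is an idea used in phase retrieval [Bahmani and Romberg, 2017; Goldstein and Studer, 2018]. The particular constraint comes from $\psi=|t|$, the limiting equality case of Lemma 5.

**Theorem 2.** *Consider step models, under either noise model, that satisfy (2) with a fixed $p$. Suppose $A>0$ and*
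$$d\to\infty,\quad A\to0,\quad\log(1/A)=o(d),\quad k\to k_0>0,\quad nJ/d\to\nu\in(0,\infty).$$

1. *Loss correction and weighted classification, with the squared loss over affine functions, both satisfy $T(\hat w)\to1/\sqrt\nu$ in probability.*
2. *For every sequence of convex methods and every $\tau<r(k_0)/\sqrt\nu$, we have $P(T(\hat w)\le\tau)\to0$.*
3. *The solution of (8) satisfies $T(\hat w)\to\tau_\nu$ in probability. The constant $\tau_\nu$ depends only on $\nu$ and $k_0$, and $\sqrt\nu\,\tau_\nu\to r(k_0)$ as $\nu\to\infty$.*

*Proof.* Since $1-|\bar q|\ge2p$ and $k_0>0$, the parameter $\gamma$ is bounded away from zero. Thus $J\asymp A^2$, $n/d\to\infty$ and $\log n=o(d)$.

Put $k_q=q\kappa\gamma^2/(1+q\bar q)$, so that $\max_q|k_q|=|k_{q_*}|=k$. With $s_i=\operatorname{sign}(a_i)$, equation (1) gives
$$\frac{dP^q}{dG_{k_q}}=1+\frac{2qA\gamma(s_1+s_2)}{1+q\bar q+q\kappa\gamma^2s_1s_2}.$$
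The denominator is the average of $2P(Q=q\mid a)$ and $2P(Q=q\mid -a)$, so it is at least $2p$. Consequently $k\le1-p$, and
$$\Big|\frac{dP^q}{dG_{k_q}}-1\Big|\le\frac{2A}{p}\to0.\tag{9}$$

*Part 1.* Both algorithms use the $2n$ examples $(X_i,Q_i)$ and $(X_i',Q_i)$. The unbiased correction of the squared loss at score $s$ is
$$s^2-2s\Big(m+\frac{Q-\bar q}{2A}\Big)+1.$$
Weighted classification is least squares on $Q$, with a positive weight for each value of $Q$. In both cases, the normal equations make $\hat w$ a positive multiple of $\hat\Sigma^{-1}\hat v$. Here $\hat\Sigma$ is a convex combination of the two within-label sample covariances, plus at most $1/4$ times $\hat v\hat v^\top$.

Given its pair label, each instance is uniformly sub-Gaussian, with second-moment matrix $I_d$ and mean of norm $O(A)$. Since $n/d\to\infty$, standard covariance estimation [Vershynin, 2018, Section 4.7] gives $\|\hat\Sigma-I_d\|_{\rm op}\to0$ in probability. It remains to compute $T(\hat v)$.

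Given $\mathbf Q$, the coordinate $\theta\cdot\hat v$ has mean $2\sigma/(1-\bar q^2)$ and variance $O(1/n)=o(\sigma^2)$. The vector $\hat v_\perp$ is centered Gaussian, with coordinate variance
$$\frac1{2n_1}+\frac1{2n_{-1}}=\frac{2+o_P(1)}{n(1-\bar q^2)}.$$
Therefore
$$T(\hat v)^2=(1+o_P(1))\,\frac d{nJ}\to\frac1\nu.\tag{10}$$

*Part 2.* By (9) and Lemmas 1 and 5, both laws $P^q$ satisfy $\mathsf S(r(k_0)-o(1))$. Theorem 1 then applies with a fixed small $\varepsilon$. Its probability bound tends to zero because $\log n=o(d)$.

*Part 3.* Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Under $G_{q_*k_0}$, the variable $U=(a_1-q_*a_2)/\sqrt2$ has density
$$f_U(t)=\varphi(t)\big(1-k_0+4k_0\bar\Phi(|t|)\big).$$
For an independent standard normal $N$, define $H(\alpha,\beta)=E|\alpha U+\beta N|$. This is a norm that is even in each argument. Since $(U,N)$ has a positive density on the plane, $H$ is differentiable away from the origin and its unit ball is strictly convex.

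By symmetrization and contraction, the left side of the constraint in (8) differs from its conditional expectation by $O_P(\sqrt{d/n})$, uniformly over unit $w$. By (9), it therefore equals
$$(1+o_P(1))\,H(w\cdot\theta,\|w_\perp\|)$$
uniformly in $w$.

For fixed $\alpha=w\cdot\theta$ and $\beta=\|w_\perp\|$, the largest value of the objective is $(\theta\cdot\hat v)(\alpha+T(\hat v)\beta)$. By (10) and compactness, the coordinates $(\alpha,\beta)$ of the solution converge in probability to the unique maximizer of $\alpha+\beta/\sqrt\nu$ on $\{H\le1\}$.

Both coordinates of this maximizer are positive, because $H$ is even and $H_\alpha(0,\beta)=H_\beta(\alpha,0)=0$. Their ratio $\tau_\nu=\beta/\alpha$ satisfies
$$\frac{H_\beta(1,\tau_\nu)}{H_\alpha(1,\tau_\nu)}=\frac1{\sqrt\nu}.$$
As $\nu\to\infty$, the maximizer tends to the unique maximizer of $\alpha$, which has $\beta=0$. Hence $\tau_\nu\to0$.

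As $\tau\to0$, we have $H_\alpha(1,\tau)\to E|U|$ and
$$H_\beta(1,\tau)=2E\varphi(U/\tau)=2\tau f_U(0)(1+o(1)).$$
It follows that $\sqrt\nu\,\tau_\nu\to E|U|/(2f_U(0))$. Integration by parts gives
$$\int_0^\infty t\varphi(t)\bar\Phi(t)\,dt=\varphi(0)\,\frac{2-\sqrt2}{4}.$$
Thus $E|U|=2\varphi(0)(1+k_0-\sqrt2k_0)$ and $f_U(0)=\varphi(0)(1+k_0)$. The limit is $r(k_0)$. ∎

**Remark 3.** In the regime of Theorem 2, the two squared-loss algorithms reach error $\tau$ with asymptotically $d/(J\tau^2)$ pairs. No convex method saves more than a factor $r(k_0)^{-2}$, at any fixed $\tau$. Program (8) attains this factor as $\tau\to0$. The factor is always below
$$r(1)^{-2}=6+4\sqrt2\approx11.66 .$$

**Special Case of Symmetric Noise.** Let both noise rates equal a fixed $\rho\in(0,1/2)$, and take $\gamma=1-m$ with $m\downarrow0$. Then $k_0=1-2\rho$ under pairing corruption and $k_0=(1-2\rho)^2$ under labeling corruption. The optimal saving $r(k_0)^{-2}$ is:

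| Noise model | $\rho\to0$ | $\rho=0.1$ | $\rho=0.2$ | $\rho=0.3$ | $\rho=0.4$ | $\rho\to1/2$ |
|---|---|---|---|---|---|---|
| Pairing | 11.7 | 7.2 | 4.5 | 2.8 | 1.7 | 1 |
| Labeling | 11.7 | 5.0 | 2.6 | 1.5 | 1.1 | 1 |

Under heavy noise, the algorithms of Dan et al. are therefore nearly optimal among convex methods, including the leading constant.

## 5 A Non-Convex Approach

The lower bound is caused by convexity and not by a lack of information. To show this, we follow the two-step scheme of Bao et al. [2022]: first find the boundary, then orient it. For the first step we use a standard spectral estimator.

Split the sample into halves. Let $u$ be a top unit eigenvector of the first-half average $\hat M$ of
$$Q_i\big(X_iX_i'^\top+X_i'X_i^\top\big)/2.$$
Return $u$ times the sign of the second-half average of $Q_i\,u\cdot(X_i+X_i')$.

**Theorem 3.** *In the step model with $A>0$, let $\tau\in(0,1]$ and $\delta\in(0,1)$. There is an absolute constant $C$ such that, if*
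$$n\ge C\Big(\frac d{\kappa^2\gamma^4\tau^2}+\frac1{\delta A^2\gamma^2}\Big),$$
*then the output satisfies $T\le\tau$ with probability at least $1-\delta-2e^{-d}$.*

*Proof.* By (1), $E\hat M=(2/\pi)\kappa\gamma^2\,\theta\theta^\top$. For each unit $w$, the variable $Q(w\cdot X)(w\cdot X')$ has sub-exponential norm bounded by an absolute constant. Bernstein's inequality on a $1/4$-net of the sphere gives
$$\|\hat M-E\hat M\|_{\rm op}\le C'\sqrt{d/n}$$
with probability at least $1-2e^{-d}$. By the Davis–Kahan theorem [Vershynin, 2018, Section 4.5], the sine of the angle between the lines spanned by $u$ and $\theta$ is then at most $\tau/2$.

Given $u$, each second-half summand has mean $2\sigma\,u\cdot\theta$ and variance at most 2, where $\sigma=2A\gamma\sqrt{2/\pi}$. Since $|u\cdot\theta|\ge\sqrt3/2$, Chebyshev's inequality bounds the probability of the wrong sign by $\delta$. ∎

**Remark 4.** Fix symmetric noise $\rho\in(0,1/2)$ in either model, and take $m=d^{-1/2}$ and $\gamma=1-m$. The spectral method reaches any fixed excess risk, with probability $0.99$, from $O(d)$ pairs. With $o(d^2)$ pairs, Theorem 1 gives $T(\hat w)\to\infty$ in probability for every sequence of convex methods. Their test accuracy is then at most $1/2+o_P(1)$.

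## 6 Conclusion and Future Work

For linear classifiers with Gaussian features, the inverse-imbalance factor in noisy S-D learning cannot be removed by any convex method in the sense of Definition 1. In the nearly balanced step model, coupling the two scores saves an explicit constant factor, and an absolute-difference constraint is asymptotically the best way to do so.

Several questions remain. We proved that the constant is attained only in the small-error limit, so the optimum at a fixed error is open. Assumption (2) excludes deterministic S-D labels. It would also be useful to know whether the barrier extends to kernel models and to penalties that are not rotation invariant.
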